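# The Exact Price of Imitating Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distilled Thompson sampling deploys a cheap policy trained to imitate Thompson sampling, and updates the posterior with the data this policy collects. Existing analyses charge order $\sqrt\varepsilon$ regret per period for an imitation error of $\varepsilon$ in Kullback–Leibler divergence. We determine the correct charge, including its constant. For every contextual Gaussian process prior that is Lipschitz in the action, the largest Bayes regret among policies with average error at most $\varepsilon$ is $T\Psi(\varepsilon)$, up to a remainder $\widetilde O(\sqrt{\gamma_TT}+B\gamma_T)$ that does not depend on $\varepsilon$. Here $B$ is the batch size and $\gamma_T$ the maximal information gain. The function $\Psi$ is an explicit functional of the prior law of the reward range, and $\Psi(\varepsilon)=O(\varepsilon\sqrt{\log(1/\varepsilon)})$ for small $\varepsilon$. The result follows from a two-sided regret decomposition that holds for general priors. As a consequence, distilling from $N$ contexts costs $\widetilde O(T/N)$ regret instead of $\widetilde O(T/\sqrt N)$, and this rate is optimal.

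## 1 Introduction

Thompson sampling [16] selects each action by drawing a reward function from the posterior and maximizing it. Both operations can be too slow to run while a user waits. Namkoong, Daulton and Bakshy [9] proposed to run them offline. After each batch of observations, a *student* policy is fitted to simulated actions of the Thompson sampling *teacher*, and only the student is deployed.

An imperfect student loses reward in two ways. It may play actions that the teacher knows to be poor. It may also neglect actions that the teacher needs to learn about, which degrades every later teacher. The main regret theorem of [9] bounds both losses for contextual Gaussian processes. If $\varepsilon_t$ is the expected Kullback–Leibler (KL) divergence between teacher and student in period $t$, then, up to constants depending on the model,

$$
\mathrm{BayesRegret}(T,\pi)\lesssim\sqrt{\eta_B\gamma_TT\log T}+\sqrt{\log T}\sum_{t=1}^T\sqrt{\varepsilon_t}. \tag{1}
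$$

The factor $\eta_B$ accounts for batching. Without a special initialization phase, the bound given for it is $e^{2\gamma_B}$. The square root of the imitation error also appears in later general bounds for approximate Thompson sampling [11, 18], and it dictates how accurately the student must be trained.

**Example 1 (Gaussian kernel).** Take a Gaussian kernel on a compact set, batches of size $B\le\sqrt T$, and errors $\varepsilon_t=T^{-1/2}$. The bound (1) is then at least of order $T^{3/4}$, and it certifies $\widetilde O(\sqrt T)$ regret only for errors $\widetilde O(1/T)$. We show that the regret is already $\widetilde O(\sqrt T)$ with errors $T^{-1/2}$, and that no polynomially larger error guarantees this.

**Methodology.** Suppose first that the reward function is known, so that the teacher always plays the best action. A student at divergence $\kappa$ keeps probability $e^{-\kappa}$ on that action, and can put the rest on the worst one. Let $D$ be the difference between the best and worst mean rewards, with the reward function drawn from the prior and the context drawn at random. The largest loss per period under an average error budget $\varepsilon$ is

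$$
\Psi(\varepsilon):=\sup\big\{\mathbb E[(1-e^{-\kappa})D]:\ \kappa\ge0,\ \mathbb E\kappa\le\varepsilon\big\}, \tag{2}
$$

where $\kappa$ ranges over random variables jointly distributed with $D$.

We show that the same formula applies when the teacher has to learn from the student's data. The main step applies the variational formula for KL divergence to a test function that depends on the unknown reward function. We control its expected logarithm by pairing two independent posterior samples and evaluating each at the other's optimal action.

**Theoretical contributions.** Our main result, Theorem 1, states that for every Gaussian process prior under consideration and every $\varepsilon\ge0$,

$$
\sup_{\pi:\ \frac1T\sum_t\varepsilon_t\le\varepsilon}\mathrm{BayesRegret}(T,\pi)=T\Psi(\varepsilon)\pm\widetilde O\big(\sqrt{\gamma_TT}+B\gamma_T\big).
$$

The upper bound replaces $\sqrt\varepsilon$ in (1) by a nearly linear function. It needs neither $\eta_B$ nor an initialization phase. The lower bound holds for each prior separately, so even the constant in front of $\Psi$ cannot be improved for any such prior with sublinear remainder.

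Up to a constant factor, the upper bound also holds for the weaker squared Hellinger error. We use this in Theorem 2 to show that one database of $N$ contexts, with a single simulated action per context per update, costs $\widetilde O(T/N)$ regret. Proposition 2 gives a matching lower bound for every method that distills from such a database.

## 2 Related work

Russo and Van Roy [12] showed that any sequence of confidence bounds yields a Bayes regret bound for Thompson sampling, and [9] extended this to imitation. The closest later result is due to Qin, Wen, Lu and Van Roy [11, Theorem 2]. For linear-Gaussian bandits, they bound the regret of any policy by a Thompson sampling term plus a multiple of $\sum_t\sqrt{h_t}$, where $h_t$ is the expected squared Hellinger error. Wen et al. [18] obtain a term $T\sqrt{2\varepsilon}$ when $\varepsilon$ is the KL error of a joint predictive distribution.

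Phan, Abbasi-Yadkori and Domke [10] identified over- and under-exploration as causes of linear regret under approximate inference. Mazumdar et al. [8] obtained a lower bound on a particular instance by mixing the posterior with a point mass. Our lower bound also mixes in a point mass. Its location and weight are learned from the data, so that it matches the upper bound for each prior.

For a fixed expert, Foster, Block and Misra [3] proved variance-dependent fast rates for behavior cloning through the Hellinger distance. A multiplicative Hellinger change of measure appears in [4, Lemma A.11]. Our Hellinger bound adapts this idea to a teacher who depends on the student. That argument loses constant factors, and the exact KL bound needs a different one. Logarithmic test functions are familiar from the dual of KL-constrained mean problems, as in Honda and Takemura [5]. To our knowledge, the pairing inequality (10) and the exact price (2) are new.

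For batches, the factor $\eta_B$ and the initialization scheme come from Desautels, Krause and Burdick [2]; see also [6]. Takeno and Iwazaki [14] recently obtained an additive batch cost without initialization, in a frequentist setting without contexts. We do not claim the additive form as new. Our bound on the remainder counts high-variance batches in the same spirit, and uses the device of keeping one point per batch, as in Vakili et al. [17].

## 3 Distilled Thompson sampling and its imitation error

The action space $\mathcal A$ is a compact metric space, and the context space $\mathcal S$ is standard Borel. The mean reward $f:\mathcal A\times\mathcal S\to\mathbb R$ is drawn from a known prior. It is jointly measurable and continuous in the action. In period $t$ the agent sees a context $S_t$, chooses $A_t$, and receives $R_t=f(A_t,S_t)+\xi_t$.

The contexts are i.i.d. with law $P_S$, and the noise variables are i.i.d. with mean zero. The function $f$, the contexts and the noise are independent. For $S\sim P_S$ independent of $f$, we assume $\mathbb E\max_af(a,S)^2<\infty$ and set

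$$
D:=\max_af(a,S)-\min_af(a,S).
$$

The periods $1,\dots,T$ are divided into deterministic consecutive batches of size at most $B$. The agent may use a random seed, independent of $f$, the contexts and the noise. The seed holds, for example, its database and its simulation randomness. Let $\mathcal F_t$ be generated by the seed and the observations from the batches completed before period $t$.

A *batch policy* $\pi$ draws $A_t\sim\pi_t(\cdot\mid S_t)$ with fresh randomness, where $\pi_t$ is $\mathcal F_t$-measurable and stays the same throughout a batch. Its Bayes regret is

$$
\mathrm{BayesRegret}(T,\pi):=\sum_{t=1}^T\mathbb E\Big[\max_af(a,S_t)-f(A_t,S_t)\Big].
$$

Fix a measurable rule for breaking ties. The teacher $\bar\pi_t(\cdot\mid s)$ is the law of the maximizer of $f(\cdot,s)$ given $\mathcal F_t$. Conditioning on the seed does not change the posterior, so this is the batch off-policy Thompson sampler of [9].

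Write $\mathrm{KL}(p\|q)=\int\log(dp/dq)\,dp$ and $\mathrm{Hel}^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. The imitation errors of $\pi$ are

$$
\varepsilon_t:=\mathbb E\,\mathrm{KL}\big(\bar\pi_t(\cdot\mid S_t)\,\|\,\pi_t(\cdot\mid S_t)\big),\qquad
h_t:=\mathbb E\,\mathrm{Hel}^2\big(\bar\pi_t(\cdot\mid S_t),\pi_t(\cdot\mid S_t)\big)\le\varepsilon_t .
$$

The best regret guarantee that can be deduced from the average KL error is

$$
\mathrm{Worst}(T,\varepsilon):=\sup\Big\{\mathrm{BayesRegret}(T,\pi):\ \pi\text{ is a batch policy with }\tfrac1T\textstyle\sum_t\varepsilon_t\le\varepsilon\Big\}.
$$

The prior is fixed in this supremum.

## 4 Imitation error determines worst-case regret

We first relate regret to $\Psi$ for a general prior, with a remainder expressed through confidence widths. We then bound the remainder for Gaussian processes.

### 4.1 A two-sided regret decomposition

We will use a dual form of (2). For $\lambda>0$ and $x\in\mathbb R$, let

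$$
\phi_\lambda(x):=\max_{k\ge0}\{(1-e^{-k})x-\lambda k\}=(x-\lambda)_+-\lambda\log\frac{\max(x,\lambda)}{\lambda}.
$$

This function is nondecreasing, and the maximum is attained at $k_\lambda(x):=\log(\max(x,\lambda)/\lambda)$. Then

$$
\Psi(\varepsilon)=\inf_{\lambda>0}\{\lambda\varepsilon+\mathbb E\phi_\lambda(D)\}. \tag{3}
$$

The inequality "$\le$" follows from the definition of $\phi_\lambda$. For the converse, suppose $\varepsilon>0$ and $\mathbb P(D>0)>0$. The continuous function $\lambda\mapsto\mathbb Ek_\lambda(D)$ decreases from $\infty$ to $0$, so it equals $\varepsilon$ at some $\lambda_\varepsilon$. The choice $\kappa=k_{\lambda_\varepsilon}(D)$ gives equality in (3), together with the formula

$$
\Psi(\varepsilon)=\mathbb E(D-\lambda_\varepsilon)_+,\qquad\text{where}\quad\mathbb E\log\max(D/\lambda_\varepsilon,1)=\varepsilon .
$$

The cases $\varepsilon=0$ and $D=0$ follow by letting $\lambda\to\infty$ and $\lambda\to0$, respectively. By (3), $\Psi$ is concave and nondecreasing. We set $\Psi(\infty)=\mathbb ED$.

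Fix any measurable rule that maps the observations from completed batches to functions $L_t\le U_t$ on $\mathcal A\times\mathcal S$, continuous in the action. We think of them as confidence bounds, but do not require them to contain $f$. Define their width and their violation by

$$
w_t:=U_t-L_t,\qquad \zeta_t:=\max_a\max\{f(a,S_t)-U_t(a,S_t),\ L_t(a,S_t)-f(a,S_t),\ 0\},
$$

and let

$$
W(\pi):=\sum_{t=1}^T\mathbb E\Big[\sqrt{\mathbb E[w_t(A_t,S_t)^2\mid\mathcal F_t]}+2\sqrt{\mathbb E[\zeta_t^2\mid\mathcal F_t]}\Big].
$$

The widths are evaluated only at actions that the student plays. This is why $W(\pi)$ can be bounded uniformly over students.

**Lemma 1.** *For any prior as in Section 3 and any rule $(L_t,U_t)$, the following hold.*

*(i) Every batch policy satisfies $\mathrm{BayesRegret}(T,\pi)\le\sum_t\Psi(\varepsilon_t)+3W(\pi)$.*

*(ii) Every batch policy satisfies $\mathrm{BayesRegret}(T,\pi)\le11\sum_t\Psi(h_t)+4W(\pi)$.*

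*(iii) For every $\varepsilon\ge0$, $\mathrm{Worst}(T,\varepsilon)\ge T\Psi(\varepsilon)-3\sup_\pi W(\pi)$.*

The proof is in Appendix A.

### 4.2 Matching bounds for contextual Gaussian processes

We now take the model of [9, Theorem 1], with rewards scaled so that the prior variance is at most one.

**Assumption A.** The set $\mathcal A\subseteq[0,r]^d$ is compact, $f$ is a Gaussian process with bounded mean and variance at most $1$, and $\xi_t\sim N(0,\sigma^2)$ with $\sigma>0$. The Lipschitz constant

$$
L_f:=\sup_s\sup_{a\ne a'}\frac{|f(a,s)-f(a',s)|}{\|a-a'\|_1}
$$

satisfies $\Lambda^2:=\mathbb EL_f^2<\infty$.

Let $\gamma_n$ be the supremum of $\frac12\log\det(I+\sigma^{-2}K)$ over prior covariance matrices $K$ of $n$ points of $\mathcal A\times\mathcal S$, with repetitions allowed and $\gamma_0=0$. Put

$$
\Gamma_n:=\frac{2\gamma_n}{\log(1+\sigma^{-2})},\qquad n_B:=\max\{n\in\mathbb Z_{\ge0}:n\le\Gamma_{\min(nB,T)}\},
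$$

$$
\beta:=2d\log(1+rd\Lambda T)+4\log T,\qquad
\mathcal E_T:=\sqrt\beta\Big(\sqrt{T\Gamma_T}+B\sqrt{n_B\Gamma_{n_B}}+2\Big).
$$

**Theorem 1.** *Let Assumption A hold and let $T\ge2$. For every $\varepsilon\ge0$,*

$$
\big|\mathrm{Worst}(T,\varepsilon)-T\Psi(\varepsilon)\big|\le9\,\mathcal E_T. \tag{4}
$$

*Moreover, every batch policy satisfies*

$$
\mathrm{BayesRegret}(T,\pi)\le\min\Big\{\sum_{t=1}^T\Psi(\varepsilon_t)+9\,\mathcal E_T,\ \ 11\sum_{t=1}^T\Psi(h_t)+12\,\mathcal E_T\Big\}. \tag{5}
$$

The proof is in Appendix B.1. It also shows that (4) holds, with the same $\Psi$, if KL divergence is replaced by the Rényi divergence of any order in $[1,\infty]$. Imposing the budget in one of these stronger divergences therefore does not lower the price.

**Bounds on $\Psi$.** Let $\bar D:=\sup_s\mathbb E[\max_af(a,s)-\min_af(a,s)]$, which is at most $2\,\mathbb E\sup|f|$ and at most $rd\Lambda$. Let $v_\star\le4$ be the $P_S$-essential supremum of $\sup_{a,a'}\mathrm{Var}(f(a,s)-f(a',s))$.

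**Proposition 1.** *For any prior, $(1-e^{-\varepsilon})\mathbb ED\le\Psi(\varepsilon)\le\sqrt{\varepsilon\,\mathbb ED^2/2}$. Under Assumption A, for $0<\varepsilon\le1$,*

$$
\Psi(\varepsilon)\le\varepsilon\Big(\bar D+\sqrt{8\log(1/\varepsilon)}+3\Big).
$$

*If also $v_\star>0$, then $\Psi(\varepsilon)\sim\varepsilon\sqrt{2v_\star\log(1/\varepsilon)}$ as $\varepsilon\to0$.*

The proof is in Appendix B.2. Thus the imitation term in (5) is never of larger order than the one in (1), and it is almost quadratically smaller for small errors.

**Bounds on $\mathcal E_T$.** Hadamard's inequality gives $\Gamma_n\le n$, and $n_B\le\Gamma_T$ by definition. Hence

$$
\mathcal E_T\le\sqrt\beta\,\big(\sqrt{T\Gamma_T}+B\Gamma_T+2\big).
$$

For linear and Gaussian kernels on compact Euclidean sets, and for their sums, $\gamma_T$ is polylogarithmic in $T$ [7, 13]. In these cases $\mathcal E_T=\widetilde O(\sqrt T+B)$, which gives the claims of Example 1 whenever $\mathbb ED>0$.

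More generally, suppose $B$ is fixed and $\gamma_T\log T=o(T)$. Then $n_B$ is bounded in $T$, so $\mathcal E_T=o(T)$ and

$$
\lim_{T\to\infty}\frac{\mathrm{Worst}(T,\varepsilon)}T=\Psi(\varepsilon)\qquad\text{uniformly in }\varepsilon .
$$

The limit depends on neither the noise level nor the batch size.

## 5 Generalization guarantees with a fixed database

We now bound the regret of a student fitted by maximum likelihood. A database $S'_1,\dots,S'_N$ is drawn i.i.d. from $P_S$ once, independently of everything else, and is reused at every update. At the start of each batch the agent independently simulates one action $\bar A_i\sim\bar\pi_t(\cdot\mid S'_i)$ for each $i$. It then deploys

$$
\pi_t\in\operatorname*{argmax}_{\pi'\in\Pi}\sum_{i=1}^N\log\pi'(\bar A_i\mid S_i'). \tag{6}
$$

Here $\Pi$ is a class of conditional densities with respect to a fixed measure on $\mathcal A$, and we assume that a measurable maximizer exists.

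We measure the size of $\Pi$ by upper brackets. Let $\mathcal G$ be a finite set of nonnegative functions with $\int g(a\mid s)\,da\le1+1/N$ for all $s$, such that each member of $\Pi$ lies pointwise below some $g\in\mathcal G$. Put $\mathfrak C_N:=\log|\mathcal G|$. For a finite class one can take $\mathfrak C_N=\log|\Pi|$. As in [9], we assume that the class is well specified.

**Theorem 2.** *Let Assumption A hold, let $T\ge2$, and suppose $\bar\pi_t\in\Pi$ almost surely for every $t$. The policy (6) satisfies*

$$
\mathrm{BayesRegret}(T,\pi)\le11\,T\,\Psi\Big(\frac{48(\mathfrak C_N+1)}N\Big)+12\,\mathcal E_T .
$$

The proof is in Appendix C.1. By Proposition 1, the first term is $O(T(\mathfrak C_N+1)\sqrt{\log N}/N)$. The corresponding term in [9] has order $T\sqrt{\log T}/\sqrt N$ for parametric classes. That result is stated through Rademacher complexities, and it requires bounded log-likelihoods and about $N$ simulated actions per context.

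The next result shows that no other fitting method improves the rate. Call a batch policy a *database distiller* if each $\pi_t$ is a function of the database, of the current and past teacher distributions at the database contexts, and of independent randomness. This allows any loss and any number of simulated actions.

**Proposition 2.** *For all integers $1\le J\le N$ there is a two-action model satisfying Assumption A, with $\bar D\le2$ and a well-specified class with $\mathfrak C_N\le2(J+1)\log(2N+1)$, in which every database distiller has*

$$
\mathrm{BayesRegret}(T,\pi)\ge\frac{TJ}{4(N+1)}
$$

*for every $T$ and every batch schedule.*

The proof is in Appendix C.2. The term $T\mathfrak C_N/N$ is therefore optimal up to logarithmic factors.

## 6 Discussion

Up to $O(\mathcal E_T)$, the worst student with a given KL budget loses exactly what it would lose if the teacher knew the reward function. The feedback from student to teacher affects only the remainder.

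Our results concern the imitation term. The leading part of $\mathcal E_T$ is the usual information-gain bound, which need not be sharp for a particular kernel. Consequently (4) identifies the worst-case regret only when $T\Psi(\varepsilon)$ dominates $\mathcal E_T$. For Hellinger error we determine the price only up to a constant factor. Finally, the pairing argument uses the exchangeability of the truth and a posterior sample, so it does not settle the question in [9] of whether errors can compound for a fixed reward function.

## A Proof of Lemma 1

Fix $t$ and condition on $(\mathcal F_t,S_t)$. Expectations are conditional until we average over this information. We drop $t$ and the context from the notation, so $L$, $U$ and $w$ are deterministic functions on $\mathcal A$.

Let $a^\star$ be the maximizer of $f$, and write

$$
F=f(a^\star),\qquad\Delta(a)=F-f(a),\qquad D=\max_a\Delta(a).
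$$

Unconditionally, this $D$ has the law specified in Section 3, whatever the policy. The teacher's distribution $p$ is the law of $a^\star$. The student's action $A\sim q$ is independent of $f$. Put

$$
\omega:=\sqrt{\mathbb Ew(A)^2}+2\sqrt{\mathbb E\zeta^2}.
$$

By Jensen's inequality, the unconditional means of $\omega$ sum over the periods to at most $W(\pi)$.

Let $\tilde f$ be an independent copy of $f$, and mark with a tilde every quantity computed from it. Define

$$
X:=F-\zeta-\min U,\qquad y(a):=U(a)-\min U,\qquad z(a):=U(a)+\zeta-f(a).
$$

The function $y$ is deterministic and nonnegative. From $L-\zeta\le f\le U+\zeta$ we obtain

$$
X\le D,\qquad X\le y(a^\star),\qquad 0\le z(a)\le w(a)+2\zeta,\qquad\Delta(a)=X-y(a)+z(a). \tag{7}
$$

In particular, $\mathbb Ez(A)\le\sqrt{\mathbb Ez(A)^2}\le\omega$. Since $F-\zeta\le U(a^\star)$ and $\tilde F\ge\tilde f(a^\star)$, we also have

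$$
X-\tilde X\le\tilde z(a^\star). \tag{8}
$$

### A.1 The KL upper bound

Fix $\lambda,\rho>0$. Let $\nu:=\max(X,\lambda)$, and define the test function

$$
G(a):=\nu-X+y(a)+\rho+\frac{z(a)^2}\rho\ \ge\rho. \tag{9}
$$

We claim that, for every realization of $(f,\tilde f)$,

$$
G(\tilde a^\star)\,\tilde G(a^\star)\ge\nu\tilde\nu. \tag{10}
$$

The claim is symmetric in the two samples, so assume $x:=X-\tilde X\ge0$. Then $\tilde\nu\le\nu\le\tilde\nu+x$. Put $\alpha:=(\nu-x)_+\le\nu$.

The quantity $\nu-X+y(\tilde a^\star)$ is nonnegative. By (7) it is also at least $\nu-X+\tilde X=\nu-x$. Hence

$$
G(\tilde a^\star)\ge\alpha+\rho .
$$

By (7) and (8),

$$
\tilde G(a^\star)\ge\tilde\nu-\tilde X+X+\frac{x^2}\rho\ge\nu+\frac{x^2}\rho .
$$

The Cauchy–Schwarz inequality now gives

$$
G(\tilde a^\star)\tilde G(a^\star)\ge(\sqrt{\alpha\nu}+x)^2\ge(\alpha+x)^2\ge\nu^2\ge\nu\tilde\nu,
$$

which proves (10).

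Take logarithms and expectations in (10). All the logarithms are bounded below, and $f,\tilde f$ are exchangeable, so

$$
\mathbb E\log G(\tilde a^\star)\ge\mathbb E\log\nu .
$$

The pairs $(f,\tilde a^\star)$ and $(f,A)$ have product laws with the same first factor. The KL divergence between these laws is therefore $\mathrm{KL}(p\|q)$. For a positive function $g$, the Donsker–Varadhan inequality states that

$$
\mathbb E_P\log g\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qg .
$$

Applying it to $g=G/\lambda$, and using $\log u\le u-1$, yields

$$
\lambda\,\mathbb E\log(\nu/\lambda)\le\lambda\,\mathrm{KL}(p\|q)+\mathbb EG(A)-\lambda .
$$

By (7) and (9), $\mathbb EG(A)\le\mathbb E\nu-\mathbb E\Delta(A)+\omega+\rho+\omega^2/\rho$. Also,

$$
\nu-\lambda-\lambda\log(\nu/\lambda)=\phi_\lambda(X)\le\phi_\lambda(D).
$$

Rearranging and taking the infimum over $\rho$ gives

$$
\mathbb E\Delta(A)\le\lambda\,\mathrm{KL}(p\|q)+\mathbb E\phi_\lambda(D)+3\omega .
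$$

Average over $(\mathcal F_t,S_t)$ and then take the infimum over $\lambda$. By (3), the first two terms become $\Psi(\varepsilon_t)$. If $\varepsilon_t=\infty$, use $\Delta\le D$ instead. Summing over $t$ proves (i). ∎

### A.2 The Hellinger upper bound

Identify $p$ and $q$ with their densities under a common dominating measure, and let

$$
m_+:=\int(q-2p)_+,\qquad m_-:=\int(p-2q)_+ .
$$

We have $q-2p\le2(\sqrt q-\sqrt p)^2$, because the difference of the two sides is $(\sqrt q-2\sqrt p)^2$. The same holds with $p$ and $q$ exchanged. The two integrands above have disjoint supports, so $m_++m_-\le2\,\mathrm{Hel}^2(p,q)$.

Since $q\le2p+(q-2p)_+$ and $0\le\Delta\le D$,

$$
\mathbb E\Delta(A)\le2\,\mathbb E\Delta(\tilde a^\star)+m_+\mathbb ED. \tag{11}
$$

By (7),

$$
\Delta(\tilde a^\star)+\tilde\Delta(a^\star)\le\min\{z(\tilde a^\star)+\tilde z(a^\star),\ D+\tilde D\}.
$$

Let $v:=\min(1,2q/p)$, with $v=1$ where $p=0$. Then $vp\le2q$ and $\mathbb E[1-v(a^\star)]=m_-$. Bound the minimum above by the convex combination that gives weight $v(a^\star)v(\tilde a^\star)$ to its first entry. This weight is at most each of its factors, and its complement is at most $(1-v(a^\star))+(1-v(\tilde a^\star))$. Taking expectations gives

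$$
2\,\mathbb E\Delta(\tilde a^\star)\le4\,\mathbb Ez(A)+2\,\mathbb E[(1-v(a^\star))D]+2m_-\mathbb ED .
$$

Together with (11), this shows

$$
\mathbb E\Delta(A)\le4\omega+\mathbb E[ZD],\qquad Z:=2(1-v(a^\star))+2m_-+m_+ .
$$

Here $0\le Z\le5$ and $\mathbb EZ=4m_-+m_+\le8\,\mathrm{Hel}^2(p,q)$.

For $u\in[0,5]$ we have $u\le11(1-e^{-u/8})$, by concavity and a check at the endpoints. Now average over $(\mathcal F_t,S_t)$. The variable $\kappa=Z/8$ has mean at most $h_t$, so (2) gives $\mathbb E[ZD]\le11\Psi(h_t)$. Summing over $t$ proves (ii). ∎

### A.3 The lower bound

We may assume $\varepsilon>0$ and $\bar W:=\sup_\pi W(\pi)<\infty$. Fix $\lambda>0$. We construct a policy $\pi^\lambda$ by specifying $q$ for each history and context.

Let $b$ be a measurably chosen minimizer of $L$. Set

$$
Y:=F+\zeta-L(b),\qquad\bar Y:=\mathbb EY,\qquad k:=k_\lambda(\bar Y),\qquad q:=e^{-k}p+(1-e^{-k})\delta_b .
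$$

The distribution $q$ depends only on the context, the posterior and the bounds $L,U$, so $\pi^\lambda$ is a batch policy. Since $f\ge L(b)-\zeta$ everywhere, $Y\ge D\ge0$. Since $p\le e^kq$, we have $\mathrm{KL}(p\|q)\le k$.

We have $\Delta(b)\ge F-U(b)-\zeta=Y-w(b)-2\zeta$. Also $\Delta\ge0$ and $(1-e^{-k})w(b)\le\mathbb Ew(A)$. Therefore

$$
\mathbb E\Delta(A)-\lambda k\ge(1-e^{-k})\bar Y-\lambda k-\omega=\phi_\lambda(\bar Y)-\omega. \tag{12}
$$

Next we compare $\phi_\lambda(\bar Y)$ with $\mathbb E\phi_\lambda(Y)$. They are equal if $\bar Y=0$, so let $\bar Y>0$. On $[0,\infty)$, the function

$$
\psi(x):=x-\phi_\lambda(x)=\min_{u\ge0}\{e^{-u}x+\lambda u\}
$$

is concave and nondecreasing, with $\psi(0)=0$. Hence $\psi(Y)\ge\psi(\bar Y)\min(1,Y/\bar Y)$. Direct substitution gives $\psi(\bar Y)/\bar Y=(1+k)e^{-k}$. It follows that

$$
\mathbb E\phi_\lambda(Y)-\phi_\lambda(\bar Y)=\psi(\bar Y)-\mathbb E\psi(Y)\le(1+k)e^{-k}\,\mathbb E(\bar Y-Y)_+. \tag{13}
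$$

The inequalities $\tilde F\le U(\tilde a^\star)+\tilde\zeta$ and $F\ge L(\tilde a^\star)-\zeta$ give $\tilde Y-Y\le w(\tilde a^\star)+2\tilde\zeta$. Averaging over $\tilde f$ and using $p\le e^kq$,

$$
\bar Y-Y\le\Big(\int w^2\,dp\Big)^{1/2}+2\,\mathbb E\zeta\le e^{k/2}\omega .
$$

Since $(1+k)e^{-k/2}\le2$, the right side of (13) is at most $2\omega$. Combining this with (12) and $Y\ge D$ gives

$$
\mathbb E\Delta(A)-\lambda k\ge\mathbb E\phi_\lambda(D)-3\omega .
$$

Let $x_\lambda$ be the average KL error of $\pi^\lambda$. Averaging the last inequality over histories, contexts and periods shows that $x_\lambda<\infty$ and

$$
\frac{\mathrm{BayesRegret}(T,\pi^\lambda)}T-\lambda x_\lambda\ge\mathbb E\phi_\lambda(D)-\frac{3\bar W}T\ge\Psi(\varepsilon)-\lambda\varepsilon-\frac{3\bar W}T. \tag{14}
$$

It remains to meet the budget $\varepsilon$. Let $V(x):=\mathrm{Worst}(T,x)/T$ for $x\ge0$. Thompson sampling is always feasible, so $V$ takes values in $[0,\mathbb ED]$, and it is nondecreasing. Choosing between two policies by a coin stored in the seed averages both their regrets and their errors. Hence $V$ is concave.

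Let $\lambda_0\ge0$ be a supergradient of $V$ at $\varepsilon$. For $\lambda>\lambda_0$, the left side of (14) is at most

$$
V(x_\lambda)-\lambda x_\lambda\le V(\varepsilon)+\lambda_0(x_\lambda-\varepsilon)-\lambda x_\lambda\le V(\varepsilon)-\lambda_0\varepsilon .
$$

Letting $\lambda\downarrow\lambda_0$ gives $V(\varepsilon)\ge\Psi(\varepsilon)-3\bar W/T$, which is (iii). ∎

## B Proof of regret bounds

### B.1 Proof of Theorem 1

Given $\mathcal F_t$, the function $f$ is a Gaussian process. Let $\mu_t$ and $\sigma_t^2\le1$ be its mean and variance, and take

$$
U_t=\mu_t+\sqrt\beta\,\sigma_t,\qquad L_t=\mu_t-\sqrt\beta\,\sigma_t .
$$

We show that $W(\pi)\le3\mathcal E_T$ for every batch policy.

*Step 1: violations.* Let $M=\lfloor1+rd\Lambda T\rfloor$. Divide $[0,r]^d$ into $M^d$ equal cubes, and choose a point of $\mathcal A$ in each cube that meets $\mathcal A$. This gives a net $\mathcal N$ of $\ell_1$-radius $\delta=rd/M$, with $\delta\Lambda\le1/T$.

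Both $\mu_t$ and $\sigma_t$ are Lipschitz in the action with constant $\Lambda_t:=\mathbb E[L_f^2\mid\mathcal F_t]^{1/2}$. For $\sigma_t$, this is the triangle inequality in conditional $L^2$. Therefore

$$
\zeta_t\le\max_{a\in\mathcal N}\big(|f-\mu_t|-\sqrt\beta\,\sigma_t\big)_+(a,S_t)+\delta\big(L_f+(1+\sqrt\beta)\Lambda_t\big).
$$

A standard normal variable $Z$ satisfies $\mathbb E(|Z|-\sqrt\beta)_+^2\le e^{-\beta/2}$. The maximum above therefore has second moment at most $M^de^{-\beta/2}\le T^{-2}$. By Minkowski's inequality,

$$
\sqrt{\mathbb E\zeta_t^2}\le(3+\sqrt\beta)/T. \tag{15}
$$

*Step 2: realized variances.* Write $x_t=(A_t,S_t)$. Choose any subset $C_j$ of the periods of each batch $j$. We claim that, on every sample path,

$$
\sum_j\min\Big\{1,\sum_{t\in C_j}\sigma_t^2(x_t)\Big\}\le\Gamma_{\sum_j|C_j|}. \tag{16}
$$

Treat the points as fixed. Let $K_j$ be the Gaussian posterior covariance matrix of the points in $C_j$, given noisy observations only at the points in $C_1,\dots,C_{j-1}$. Taking successive Schur complements gives

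$$
\sum_j\log\det(I+\sigma^{-2}K_j)\le2\gamma_{\sum_j|C_j|}.
$$

Removing observations can only increase variances, so $\operatorname{tr}K_j\ge\sum_{t\in C_j}\sigma_t^2(x_t)$. Finally,

$$
\log\det(I+\sigma^{-2}K_j)\ge\log(1+\sigma^{-2}\operatorname{tr}K_j)\ge\log(1+\sigma^{-2})\min(1,\operatorname{tr}K_j).
$$

This proves (16).

Let $B_j$ be the size of batch $j$, let $Q_j$ be the sum of $\sigma_t^2(x_t)$ over that batch, and let $\mathcal I=\{j:Q_j>1\}$. We apply (16) three times.

- Using all periods gives $\sum_j\min(1,Q_j)\le\Gamma_T$.
- Using all periods of the batches in $\mathcal I$ gives $|\mathcal I|\le\Gamma_{\min(|\mathcal I|B,T)}$, so $|\mathcal I|\le n_B$.
- Using one period of largest variance from each batch in $\mathcal I$ gives $\sum_{j\in\mathcal I}Q_j/B_j\le\Gamma_{n_B}$.

The last two bounds and the Cauchy–Schwarz inequality imply

$$
\sum_{j\in\mathcal I}\sqrt{B_jQ_j}\le B\sqrt{n_B\Gamma_{n_B}}. \tag{17}
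$$

*Step 3: conditional variances.* Let $\mathbb E_j$ denote expectation given the information at the start of batch $j$, and let $m_j=\mathbb E_jQ_j$. Conditionally, $Q_j$ is a sum of i.i.d. variables in $[0,1]$, so $\mathbb E_jQ_j^2\le m_j^2+m_j$. We claim

$$
\sqrt{m_j/2}\le\sqrt{\mathbb E_j\min(1,Q_j)}+\mathbb E_j\big[\sqrt{Q_j}\,\mathbf 1\{Q_j>1\}\big]. \tag{18}
$$

If $m_j\le1$, the inequality $\min(1,u)\ge u-u^2/4$ gives $\mathbb E_j\min(1,Q_j)\ge m_j/2$, which suffices. If $m_j>1$, Hölder's inequality gives

$$
m_j\le(\mathbb E_j\sqrt{Q_j})^{2/3}(2m_j^2)^{1/3}.
$$

Hence $\sqrt{m_j/2}\le\mathbb E_j\sqrt{Q_j}$, and this is at most the right side of (18).

For $t$ in batch $j$ we have $\mathbb E[\sigma_t^2(x_t)\mid\mathcal F_t]=m_j/B_j$. Multiply (18) by $\sqrt{2B_j}$, sum over $j$, and take expectations. Applying Cauchy–Schwarz to the first term and (17) to the second,

$$
\sum_t\mathbb E\sqrt{\mathbb E[\sigma_t^2(x_t)\mid\mathcal F_t]}=\mathbb E\sum_j\sqrt{B_jm_j}\le\sqrt2\Big(\sqrt{T\Gamma_T}+B\sqrt{n_B\Gamma_{n_B}}\Big).
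$$

*Step 4: conclusion.* We have $w_t=2\sqrt\beta\,\sigma_t$, and $\sqrt\beta\ge3/2$ because $T\ge2$. With (15),

$$
W(\pi)\le2\sqrt{2\beta}\Big(\sqrt{T\Gamma_T}+B\sqrt{n_B\Gamma_{n_B}}\Big)+6+2\sqrt\beta\le3\mathcal E_T .
$$

Parts (i) and (ii) of Lemma 1 now give (5). Since $\Psi$ is concave and nondecreasing, (5) gives the upper bound in (4). Part (iii) gives the lower bound.

For the remark on Rényi divergences, note that those of order at least one dominate KL divergence, so the upper bound still holds. They are at most $k$ when $p\le e^kq$, so the argument of Appendix A.3 also applies unchanged. ∎

### B.2 Proof of Proposition 1

Taking $\kappa=\varepsilon$ in (2) gives the first lower bound. The derivative of $(1-e^{-k})^2$ is at most $1/2$, so $(1-e^{-k})^2\le k/2$. The first upper bound follows by Cauchy–Schwarz.

We next use Gaussian concentration in its Borell–TIS form [1]. The supremum of an almost surely bounded separable Gaussian process with variances at most $v$ exceeds its expectation by more than $x$ with probability at most $e^{-x^2/(2v)}$. Apply this to $f(a,s)-f(a',s)$ for each $s$. For any positive $v\ge v_\star$, it gives

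$$
\mathbb P(D>\bar D+x)\le e^{-x^2/(2v)}.
$$

Let $x_0=\sqrt{2v\log(1/\varepsilon)}$ and $\lambda=\bar D+x_0$. Since $(1-e^{-\kappa})D\le\lambda\kappa+(D-\lambda)_+$,

$$
\Psi(\varepsilon)\le\lambda\varepsilon+\int_{x_0}^\infty e^{-x^2/(2v)}dx\le\varepsilon\Big(\bar D+\sqrt{2v\log(1/\varepsilon)}+\sqrt{\pi v/2}\Big).
$$

The choice $v=4$ gives the stated bound. The choice $v=v_\star$ gives the upper half of the asymptotic formula.

For the lower half, fix $0<v<v'<v_\star$. The process is $L^2$-continuous in the action, so the supremum defining $v_\star$ can be restricted to countably many pairs. Some fixed pair $a,a'$ therefore has $\mathrm{Var}(f(a,s)-f(a',s))\ge v'$ on a set of contexts of probability $c>0$. Whatever the mean of this difference,

$$
\mathbb P(D>x)\ge c\,\mathbb P(Z>x/\sqrt{v'})\qquad(x\ge0),
$$

where $Z$ is standard normal.

Take $x=\sqrt{2v\log(1/\varepsilon)}$ and $u=\mathbb P(D>x)$. Then $\varepsilon/u\to0$ as $\varepsilon\to0$. The choice $\kappa=(\varepsilon/u)\mathbf 1\{D>x\}$ in (2) gives

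$$
\Psi(\varepsilon)\ge xu(1-e^{-\varepsilon/u})=(1-o(1))\,\varepsilon x .
$$

Letting $v\uparrow v_\star$ completes the proof. ∎

## C Proof of generalization results

### C.1 Proof of Theorem 2

By (5), it suffices to show $h_t\le48(\mathfrak C_N+1)/N$. The teacher depends on the database through earlier students. We therefore first apply the classical likelihood-ratio argument (see [15]) conditionally on the database, and then pass to new contexts uniformly over pairs of brackets.

Both steps use the following consequence of Jensen's inequality:

$$
\text{if }\mathbb Ee^{Z_j}\le1\text{ for }j=1,\dots,n,\quad\text{then}\quad\mathbb E\max_jZ_j\le\log n. \tag{19}
$$

For nonnegative functions $g,g'$, let $\mathsf d_N^2(g,g')$ and $\mathsf d^2(g,g')$ be the averages of $\mathrm{Hel}^2(g(\cdot\mid s),g'(\cdot\mid s))$ over the database and over $P_S$, respectively. Both $\mathsf d_N$ and $\mathsf d$ satisfy the triangle inequality.

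Choose $\hat g,\bar g\in\mathcal G$ with $\hat g\ge\pi_t$ and $\bar g\ge\bar\pi_t$. We have $(\sqrt u-\sqrt{u'})^2\le u-u'$ for $u\ge u'\ge0$. Each of the two policies is therefore within $N^{-1/2}$ of its bracket, in both distances.

*Error on the database.* Condition on the database and on the observations from completed batches. The teacher is then fixed, and the new simulated actions are independent. For $g\in\mathcal G$,

$$
\mathbb E\sqrt{\frac{g(\bar A_i\mid S_i')}{\bar\pi_t(\bar A_i\mid S_i')}}\le1+\frac1{2N}-\frac12\mathrm{Hel}^2\big(g(\cdot\mid S_i'),\bar\pi_t(\cdot\mid S_i')\big).
$$

Hence (19) applies to

$$
Z_g=\frac12\sum_i\log\frac{g(\bar A_i\mid S_i')}{\bar\pi_t(\bar A_i\mid S_i')}+\frac N2\mathsf d_N^2(g,\bar\pi_t)-\frac12 .
$$

For $g=\hat g$ the sum of logarithms is nonnegative, by (6) and $\bar\pi_t\in\Pi$. Thus $\mathbb E\,\mathsf d_N^2(\hat g,\bar\pi_t)\le(2\mathfrak C_N+1)/N$. The triangle inequality then gives

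$$
\mathbb E\,\mathsf d_N^2(\hat g,\bar g)\le4(\mathfrak C_N+1)/N .
$$

*Error on new contexts.* For fixed $g,g'\in\mathcal G$, the variable $\frac14\mathrm{Hel}^2(g(\cdot\mid S),g'(\cdot\mid S))$ lies in $[0,1]$. On this interval $e^{-u}\le1-u/2$. Hence (19) applies to the $|\mathcal G|^2$ variables

$$
Z_{g,g'}=\frac N8\mathsf d^2(g,g')-\frac N4\mathsf d_N^2(g,g').
$$

Evaluating at $(\hat g,\bar g)$ gives $\mathbb E\,\mathsf d^2(\hat g,\bar g)\le(24\mathfrak C_N+8)/N$. Finally, $S_t$ is independent of both policies, so

$$
h_t=\mathbb E\,\mathsf d^2(\pi_t,\bar\pi_t)\le2\,\mathbb E\,\mathsf d^2(\hat g,\bar g)+\frac8N\le\frac{48(\mathfrak C_N+1)}N .\qquad∎
$$

### C.2 Proof of Proposition 2

Let $\mathcal A=\{0,1\}$ and $\mathcal S=\{0,\dots,J\}$. Each context $j\ge1$ has probability $1/(N+1)$, and context $0$ has the remaining mass. Set

$$
f(a,j)=(2a-1)\theta_j,
$$

where $\theta_0=0$ and $\theta_1,\dots,\theta_J$ are independent standard normal variables. Break ties in favor of action $0$. Assumption A holds, and $\bar D=2\sqrt{2/\pi}\le2$.

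Let $\Pi$ contain all policies. Rounding each action probability up to a multiple of $1/(2N)$ gives a family of upper brackets of size at most $(2N+1)^{2(J+1)}$.

Put $\xi_t'=(2A_t-1)\xi_t$. The noise $\xi_t$ is symmetric and independent of everything that determines $A_t$. By induction, the $\xi_t'$ are i.i.d. $N(0,\sigma^2)$ and independent of $\theta$, the contexts and all of the agent's randomness.

Since $(2A_t-1)R_t=\theta_{S_t}+\xi_t'$, the posterior is a product over contexts. The teacher's distribution at context $i$ is a function of the values $\theta_i+\xi_u'$ from earlier periods $u$ with $S_u=i$.

Now condition on the database and on $S_t=j$, where $j\ge1$ is absent from the database. The action $A_t$ of a database distiller is then a function of $(\theta_i)_{i\ne j}$, the contexts, the variables $\xi'_u$ and the agent's randomness. It is therefore independent of $\theta_j$, and its expected regret is

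$$
\mathbb E\big[|\theta_j|-(2A_t-1)\theta_j\big]=\sqrt{2/\pi}.
$$

Each $j\ge1$ is absent from the database with probability $(1-\frac1{N+1})^N\ge1/e$. Regret is nonnegative in all other cases, so

$$
\mathrm{BayesRegret}(T,\pi)\ge\frac{TJ}{N+1}\cdot\frac{\sqrt{2/\pi}}e\ge\frac{TJ}{4(N+1)} .\qquad∎
$$
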